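# Identification from a Single Quantile Level in Joint Factor Models with Gaussian Noise and Polytopal Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile screening in joint factor models treats the factors one at a time, although their coordinate system is a convention. We ask which dependence can stay invisible at a fixed quantile level τ when the coordinates change. We consider K ≥ 2 factors formed by a bounded signal plus independent Gaussian noise with a fixed covariance. Suppose that the convex hull of the signal's support is a polytope with regular vertices, as holds for every nonconstant, finitely valued signal. We prove that, for each τ ≠ 1/2, the τth quantiles of the projections determine the signal law among all compactly supported laws. The exception at the median is characterized exactly. If the hull merely has one edge with regular endpoints, uniqueness holds for all but finitely many τ. At these levels, the mean squared deviation index detects any given marginally dependent covariate in almost every coordinate system. Under the polytope condition, one Tukey depth region with nonempty interior also determines the signal law. The proof continues the quantile function to complex directions.

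*Key words:* Cramér–Wold theorem, Directional quantile, Gaussian mixture, Halfspace depth, Joint models, Variable screening.

## 1. Introduction

Joint factor models relate several latent traits to many covariates. Pan, Xiong and Ai (2025) proposed to screen the covariates at a chosen quantile level τ, in the spirit of He, Wang and Hong (2013). Their mean squared deviation (MSD) index is computed for each factor and then maximized over the factors. For a scalar response, it vanishes at all levels exactly under independence. Vanishing at one level is much weaker, so the selected covariates can change with τ.

Latent factors, however, are determined only up to an invertible linear map until a normalization is chosen. Maximizing over the factors removes the effect of relabelling them, but not of rotating them. This raises a question: *what dependence can be missed at one quantile level in more than a negligible set of coordinate systems?*

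A count of variables suggests that a great deal can be missed. The τth quantiles of all projections form a function of K − 1 variables, whereas a density on ℝ^K is a function of K variables. The theorem of Cramér and Wold (1936) uses every level. So do the characterizations by halfspace depth, whose regions are envelopes of directional quantiles (Kong and Mizera, 2012). The full depth function determines empirical and finitely atomic laws (Struyf and Rousseeuw, 1999; Koshevoy, 2002) and laws with smooth contours (Kong and Zuo, 2010), but not arbitrary laws (Nagy, 2021). Nagy, Schütt and Werner (2019) survey this problem and its relation to floating bodies. We know of no earlier single-level uniqueness theorem for nonparametric multivariate Gaussian mixtures.

Our contributions are threefold. First, for Gaussian location mixtures whose mixing law is polytopal with regular vertices, every non-median level determines that law among all compactly supported competitors. Second, a condition on just one edge gives the same conclusion outside a finite set of levels. Third, we derive consequences for MSD screening, knockoff selection and depth regions. All results concern population quantities.

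Section 2 introduces the model. Section 3 states the theorems, Section 4 gives applications, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Quantile Screening under a Change of Coordinates

### 2.1 Factor-Covariate Model

Let X = (X₁, …, X_p) be the covariates, and let the factors satisfy

$$
f=W+\xi\in\mathbb R^K,\qquad \xi\sim N(0,\Sigma)\ \text{independent of }(W,X),\tag{2.1}
$$

where K ≥ 2, W is bounded, and Σ is a fixed positive definite matrix. The signal W may be a regression function m(X). It may also contain a bounded error whose law depends on X. A Gaussian term arises, for example, when factor scores are obtained by least squares from known loadings and Gaussian idiosyncratic errors.

Write Q_τ for the τth quantile and F_Y for the distribution function of Y. The index of Pan, Xiong and Ai (2025) is

$$
\mathrm{MSD}_\tau(Y|X_j)=E\{F_Y(Q_\tau(Y|X_j))-\tau\}^2,\qquad
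\mathrm{MSD}_\tau(f|X_j)=\max_{k\le K}\mathrm{MSD}_\tau(f_k|X_j).
$$

Their active set 𝒜_τ(f) consists of those j for which some Q_τ(f_k|X) is not almost surely a function of X_{−j}. We study these objects for Df, where D is an invertible matrix. "Almost every D" may refer either to Lebesgue measure or to Haar measure on rotations.

### 2.2 Identifying Levels

For W with law μ, put

$$
h_{\mu,\tau}(u)=Q_\tau\{u^T(W+\xi)\},\qquad u\in\mathbb R^K.
$$

We say that **τ identifies μ** if μ is the only compactly supported probability law μ′ such that h_{μ′,τ} = h_{μ,τ} on a set of unit vectors of positive surface measure. The competitor has the same Σ and is otherwise unrestricted.

**Proposition 1.** *Fix τ ∈ (0,1).*

*(i) Given nonzero u₁, …, u_M and a law μ with at least M + 2 support points, there is a binary covariate X_j, dependent on f, such that MSD_τ(u_l^T f|X_j) = 0 for all l.*

*(ii) If Σ = I, μ is spherically symmetric, and |W| has at least three support points, then τ does not identify μ.*

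*(iii) If the noise is removed and τ ≠ 1/2, the directional τth quantiles do not determine the uniform law on a cube.*

Thus a positive result needs more than a fixed coordinate system, some condition on μ, and the noise itself.

## 3. Theoretical Results

Let 𝒞 be the convex hull of the support of μ, and let H(x) = max_{w∈𝒞} x·w. Dot products of complex vectors are bilinear. For v ∈ 𝒞, define

$$
N_v=\operatorname{int}\{x:H(x)=x\cdot v\},\qquad L_v(z)=\int e^{z\cdot(w-v)}\,d\mu(w).
$$

Call v a *corner* if N_v is nonempty. A corner is *regular* if, for each compact set of z ∈ ℂ^K with Re z ∈ N_v, there are b, c > 0 such that

$$
|L_v(rz)|\ge c\,L_v(r\operatorname{Re}z)\ge r^{-b}\tag{3.1}
$$

on that set for all large r. We use two conditions.

**(C1)** (Polytope) 𝒞 is a polytope with at least two vertices, and every vertex is regular.

**(C2)** (One edge) There are distinct regular corners v₁, v₂ and a nonzero x₀ ⊥ v₁ − v₂ such that H(x) = max(x·v₁, x·v₂) near x₀.

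Condition (C1) implies (C2), which leaves the rest of the boundary unrestricted. Both are preserved by invertible affine maps. Inequality (3.1) rules out extremely thin or oscillating mass near a corner.

**Proposition 2.** *Condition (C1) holds in each of the following cases.*

*(i) W is nonconstant and finitely valued. More generally, 𝒞 is a polytope with at least two vertices, all of which are atoms.*

*(ii) The coordinates of W are independent and nonconstant. At each endpoint e of the support of each W_k, P(|W_k − e| ≤ s) ∼ cs^a as s ↓ 0, for some c > 0 and a ≥ 0.*

*(iii) W = m(X₁, …, X_q), where these q ≥ 1 covariates have a continuous positive density on [0,1]^q. The map m is affine in each argument and takes distinct values at the vertices of the cube.*

Case (iii) covers generic regressions with main effects and product interactions of any order.

**Theorem 1.** *Let K ≥ 2 and assume (C1). Every τ ∈ (0,1) other than 1/2 identifies μ. The level 1/2 identifies μ if and only if h_{μ,1/2} is not a linear function.*

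**Theorem 2.** *Let K ≥ 2 and assume (C2). All but finitely many τ ∈ (0,1) identify μ.*

**Remark 1.** For two given mixtures, analyticity easily shows that their quantiles differ at most levels, even when K = 1. The point of the theorems is that one level works against all competitors at once. Proposition 1(i) shows that this generally fails for one factor.

**Remark 2.** The proof compares two counts of complex zeros. In a fixed direction, a nonzero difference of two mixture distribution functions has O(r) zeros in a disc of radius r. We show that the analytic continuation of the quantile function either has more branches than this permits or is algebraic. Theorem 1 excludes the algebraic case by letting a corner dominate an integral along complex directions. That last device is borrowed from the Pompeiu problem (Brown, Schreiber and Taylor, 1973) and corner scattering (Blåsten, Päivärinta and Sylvester, 2014).

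## 4. Applications

Let μ_{X_j} be the conditional law of W given X_j, and let d₁ be the 1-Wasserstein distance.

**Corollary 1.** (Screening) *In model (2.1), suppose that τ identifies the marginal law μ of W.*

*(i) If X_j and f are dependent, then MSD_τ(Df|X_j) > 0 for almost every D.*

*(ii) For each δ > 0 there is η > 0, depending only on (μ, Σ, τ, δ), such that*

$$
E\,d_1(\mu_{X_j},\mu)\ge\delta\quad\Longrightarrow\quad\int \mathrm{MSD}_\tau(u^Tf|X_j)\,du\ge\eta,
$$

*where du is the uniform law on the unit sphere.*

Model-X knockoffs control the false discovery rate for conditional independence nulls (Candès et al., 2018). These generally differ from quantile nulls, as Lee et al. (2025) point out. The next result gives conditions under which they coincide.

**Corollary 2.** (Selection) *In model (2.1), suppose that the conditional law of W given X satisfies (C1) almost surely, and fix τ ≠ 1/2. For almost every D,*

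$$
\mathcal A_\tau(Df)=\{j:\ f\text{ and }X_j\text{ are dependent given }X_{-j}\}.
$$

In this setting an exact model-X knockoff filter controls the false discovery rate for the quantile-active set. However, that set is no longer specific to the level τ.

For α < 1/2, the Tukey depth region of f is R_α = {w : u·w ≤ h_{μ,1−α}(u) for all u}.

**Corollary 3.** (Depth) *Assume (C1), and suppose that R_α has nonempty interior. No other compactly supported mixing law with the same Σ has the same region R_α.*

## 5. Discussions and Extensions

Under our conditions, exact invisibility at a non-median level requires a special choice of factor coordinates. This does not make all levels equally powerful in finite samples. The constant in Corollary 1(ii) may be very small, and we give no rate for it.

The proofs use boundedness of the signal and a common Gaussian component. They do not cover heavy-tailed noise or Gaussian noise with covariate-dependent covariance. They also leave supports with smooth convex hulls unresolved, and Proposition 1(ii) shows that some of these must be excluded. We do not know whether, for Σ = I, spherical symmetry about a point is the only way for uncountably many levels to fail.

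## Supplementary Materials

### S1. Reduction to Two Factors

After a linear transformation, we may assume Σ = I. For unit u, the quantile h_{μ,τ}(u) solves ∫Φ(t − u·w)dμ(w) = τ, where Φ is the standard normal distribution function. It is therefore jointly real-analytic in (τ,u).

Call τ *exceptional* if it does not identify μ. Since the sphere is connected, there is then a compactly supported μ′ ≠ μ with h_{μ′,τ} = h_{μ,τ} everywhere. We also have

$$
h_{\mu,\tau}(-u)=-h_{\mu,1-\tau}(u),\tag{S1}
$$

so τ and 1 − τ are exceptional together.

The Fourier transform of μ − μ′ is entire and nonzero. Hence the projections of μ and μ′ on almost every plane Π through the origin differ, and τ is exceptional for the projected law.

If Π meets N_v, the projection of v is a corner with open normal cone N_v ∩ Π, and it inherits (3.1). Thus (C1) passes to every plane that is not orthogonal to a difference of two vertices. Condition (C2) passes to all planes near span(x₀, v₁ − v₂).

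It suffices to prove both theorems for K = 2. For Theorem 2, one plane can be chosen to preserve any given countable set of exceptional levels. For the median assertion of Theorem 1, a continuous homogeneous function that is linear on almost every plane is linear.

### S2. Complex Directions

Let K = 2 and assume (C2). Identify w = (w₁,w₂) with w₁ + iw₂. For ζ ∈ ℂ* = ℂ∖{0}, define u = u(ζ) ∈ ℂ² by

$$
u\cdot w=(\zeta\bar w+\zeta^{-1}w)/2.
$$

Then u(e^{iθ}) = (cos θ, sin θ). Moreover, |u·w| ≤ ρ|w|, where ρ = max(|ζ|, |ζ|⁻¹). Extend Φ̄ = 1 − Φ and φ = Φ′ to entire functions, and put

$$
S(\zeta,t)=\int\bar\Phi(t-u\cdot w)\,d\mu(w).
$$

Note that S(−ζ,−t) = 1 − S(ζ,t).

A *component* means an irreducible component V of a curve {S = ε} ⊂ ℂ* × ℂ, where ε ∈ (0,1). Write V_ζ = {t : (ζ,t) ∈ V}. Call V *sparse* if, for almost every ζ, the number of t ∈ V_ζ with |t| ≤ r is O(r).

The real curve {(ζ, h_{μ,τ}(u(ζ))) : |ζ| = 1} is connected, and ∂_tS ≠ 0 on it. It therefore lies in a single component V^τ of {S = 1 − τ}. A holomorphic function that vanishes on the real curve vanishes on V^τ.

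**Lemma S1.** *If τ is exceptional, then V^τ is sparse.*

*Proof.* Put ν = μ − μ′ and G(ζ,t) = ∫Φ̄(t − u·w)dν(w). Then G vanishes on V^τ. It is not identically zero, by the Cramér–Wold theorem and injectivity of Gaussian convolution. Thus G(ζ,·) is not identically zero outside a discrete set of ζ. Since ν has total mass zero,

$$
\frac{G(\zeta,t)}{\varphi(t)}=\int\!\int_0^{u\cdot w}e^{ts-s^2/2}\,ds\,d\nu(w).
$$

This function has exponential type in t. Jensen's formula gives O(r) zeros. ∎

We use two standard estimates:

$$
|\bar\Phi(y)|\le \tfrac12e^{-\operatorname{Re}(y^2)/2}\quad(\operatorname{Re}y\ge0),\qquad
\bar\Phi(y)\sim\frac{\varphi(y)}y\quad(|y|\to\infty,\ |\arg y|\le 2\pi/3).\tag{S2}
$$

The first follows from Φ̄(y) = ∫₀^∞ φ(y + x)dx. The second is the complex Mills expansion and is uniform in the sector. Let Γ be the closed sector {|arg t| ≤ π/4}.

**Lemma S2.** *(i) For each compact I ⊂ (0,1), there is c_I > 0 such that S(ζ,t) ∉ I whenever t or −t belongs to c_Iρ + Γ.*

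*(ii) For ζ in a compact subset of ℂ\*, |arg t| ≤ 3π/5 and |t| → ∞,*

$$
\log|S(\zeta,t)|\le-\tfrac12\operatorname{Re}(t^2)+H(\operatorname{Re}(tu))+O(\log|t|).\tag{S3}
$$

*Equality holds, uniformly, if Re(tu)/|t| stays in a compact subset of N_v for a regular corner v.*

*Proof.* (i) Let |w| ≤ R on 𝒞, and take c_I = c + √2R. If t ∈ c_Iρ + Γ, then y = t − u·w belongs to c + Γ, so Re(y²) ≥ c². By (S2), |S| ≤ e^{−c²/2}/2. Choose c large, and use the symmetry of S for −t.

(ii) Uniformly in w ∈ 𝒞,

$$
\bar\Phi(t-u\cdot w)=t^{-1}\varphi(t)e^{tu\cdot w}e^{-(u\cdot w)^2/2}\{1+o(1)\}.
$$

This gives the upper bound. For x in a compact subset of N_v, we have x·(w − v) ≤ −c|w − v| on 𝒞. Hence the exponential tilt of μ by Re(tu) concentrates at v, and

$$
S=t^{-1}\varphi(t)e^{tu\cdot v-(u\cdot v)^2/2}\{L_v(tu)+o(L_v(\operatorname{Re}(tu)))\}.
$$

Now apply (3.1). ∎

**Lemma S3.** *If V is a component and a ∉ V_ζ for all ζ in an open set, then ψ(ζ) = 1/dist(a,V_ζ) is subharmonic there. We set ψ = 0 on empty fibres.*

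*Proof.* Since V is closed, ψ is upper semicontinuous. The submean inequality is trivial where ψ = 0. Otherwise, let t₀ be a point of V_{ζ₀} nearest to a. By Weierstrass preparation, V near (ζ₀,t₀) consists of the roots t₁(ζ), …, t_m(ζ) of a monic polynomial, all equal to t₀ at ζ₀. The function m⁻¹Σ_i(a − t_i(ζ))⁻¹ is holomorphic. Its modulus is at most ψ, with equality at ζ₀. This gives the submean inequality at ζ₀. ∎

We also use three classical facts about subharmonic functions.

- A uniformly bounded sequence has a subsequence converging in L¹_loc, and almost everywhere, to a subharmonic function (Hörmander, 1990, Theorem 4.1.9).
- A bounded subharmonic function on ℂ* is constant.
- A bounded subharmonic function has a locally integrable distributional gradient, so it cannot jump across a line.

### S3. One Distant Branch Forces Many

Translate the laws so that v₂ = 0. This replaces t by t − u·v₂ and preserves sparsity.

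Choose ζ* on the unit circle with u(ζ*) = x₀/|x₀|. The function λ = u·v₁ has a simple zero at ζ*, so it is a local coordinate. Fix a neighbourhood 𝔻 of ζ* on which this coordinate ranges over {|λ| < δ}. Take δ so small that, for every unit ω with |arg ω| ≤ π/3,

$$
H(\operatorname{Re}(\omega u))=\max\{\operatorname{Re}(\omega\lambda),0\}\quad\text{on }\mathbb D,
$$

and Re(ωu) belongs to N_{v₁} or N_{v₂} according as Re(ωλ) is positive or negative.

**Lemma S4.** *Let V_n be components at arbitrary levels ε_n ∈ (0,1), let ζ₀ ∈ 𝔻, and let t_n ∈ (V_n)_{ζ₀}. Suppose that |t_n| → ∞ and t_n/|t_n| → ω, where |arg ω| ≤ π/4 and Re(ωλ(ζ₀)) < 0. Then, for every real b,*

$$
\operatorname{dist}\{t_n+ib\bar\omega,\ (V_n)_{\zeta_0}\}\to0.
$$

*Proof.* It suffices to prove this along a further subsequence of any subsequence. Use the coordinates η = ωλ and y = ω(t − t_n). Put r_n = |t_n| and 𝔻^± = {ζ ∈ 𝔻 : ±Re η > 0}.

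Equality in (S3) at (ζ₀,t_n) gives log ε_n = −Re(t_n²)/2 + o(r_n). Consequently,

$$
r_n^{-1}\log|S/\epsilon_n|\le\max(\operatorname{Re}\eta,0)-\operatorname{Re}y+o(1),\tag{S4}
$$

uniformly for ζ ∈ 𝔻 and bounded y. Equality holds locally uniformly on 𝔻^± × ℂ.

On increasing convex subsets of these two domains, choose holomorphic logarithms g_n = r_n⁻¹log(S/ε_n). Their real parts converge. After subtracting imaginary constants, g_n therefore converges locally uniformly to −y on 𝔻⁻ × ℂ and to η − y on 𝔻⁺ × ℂ.

Consider a point of V_n in a fixed compact subset of 𝔻^± × ℂ. By Rouché's theorem, the level curve of g_n through it is a holomorphic graph over any fixed compact convex subset of that half-disc containing its base point, for large n. The graph has the form

$$
y=i\beta+o(1)\quad\text{on }\mathbb D^-,\qquad y=\eta+i\beta+o(1)\quad\text{on }\mathbb D^+,
$$

with β real. It is a connected smooth part of {S = ε_n}, so it lies in V_n.

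Pass to a subsequence along which one fibre over each half-disc converges as a closed subset of the y-plane, in the Kuratowski sense. The graphs show that there are closed sets E⁻, E⁺ ⊂ iℝ such that all fibres over 𝔻⁻ converge to E⁻, and those over 𝔻⁺ converge to η + E⁺. Moreover, 0 ∈ E⁻.

Fix a with Re a > δ + 1. By (S4), for large n no fibre over 𝔻 meets the disc |y − a| ≤ 1. By Lemma S3, the reciprocal distances from a to the fibres are subharmonic and at most one. They converge to

$$
1/\operatorname{dist}(a,E^-)\quad\text{on }\mathbb D^-,\qquad 1/\operatorname{dist}(a-\eta,E^+)\quad\text{on }\mathbb D^+.
$$

Both expressions extend continuously to the dividing diameter. The limit is almost everywhere equal to a subharmonic function, so it cannot jump there. Hence

$$
\operatorname{dist}(a,E^-)=\operatorname{dist}(a-is,E^+)\qquad(|s|<\delta).
$$

Since a was arbitrary in a half-plane, dist(a,E⁻) does not depend on Im a. It equals Re a when a is real, because 0 ∈ E⁻ ⊂ iℝ. It therefore equals Re a throughout the half-plane, which forces E⁻ = iℝ. ∎

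### S4. Sparse Components Are Algebraic

**Lemma S5.** *Let I ⊂ (0,1) be compact. Each sparse component at a level in I is the zero set of a polynomial*

$$
t^d+g_1(\zeta)t^{d-1}+\cdots+g_d(\zeta),
$$

*where g_j is a Laurent polynomial with exponents between −j and j. The degree d is bounded in terms of μ and I, and |t| = O(ρ) on the component.*

*Proof.* Enlarge I so that it is symmetric about 1/2. We first show that these components are uniformly bounded over each compact set of ζ. Otherwise, there are sparse components V_n and points (ζ_n,t_n) ∈ V_n such that ζ_n converges in ℂ*, r_n = |t_n| → ∞, and t_n/r_n converges to a unit number e.

*Step 1: the fibres escape in a common direction.* Let 𝒢 be the interior of Γ ∪ (−Γ). For a ∈ 𝒢, consider

$$
\psi_{n,a}(\zeta)=1/\operatorname{dist}\{a,(V_n)_\zeta/r_n\}.
$$

By Lemmas S2(i) and S3, on each relatively compact open set these functions are eventually subharmonic and bounded by 2/dist(a,∂𝒢). Every subsequential limit is bounded and subharmonic on ℂ*, and hence constant.

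Diagonalize over a countable dense set of a, and use the Lipschitz continuity of distances. We obtain a subsequence, a set 𝒵 ⊂ ℂ* of full measure, and a Lipschitz function Δ > 0 with

$$
\operatorname{dist}\{a,(V_n)_\zeta/r_n\}\to\Delta(a)\qquad(a\in\mathcal G,\ \zeta\in\mathcal Z).
$$

Here Δ is finite, because the submean inequality at ζ_n gives Δ(a) ≤ |a − e|.

The open set {a ∈ 𝒢 : |a − e| < |a|} is nonempty. Choose a in it at which Δ is differentiable. For ζ ∈ 𝒵, let t* be any limit point of the points of (V_n)_ζ/r_n nearest to a. Then Δ(a′) ≤ |a′ − t*| for all a′ ∈ 𝒢, with equality at a. Consequently,

$$
t^*=a-\Delta(a)\nabla\Delta(a).
$$

This point does not depend on ζ, and it is nonzero because Δ(a) < |a|. For every ζ ∈ 𝒵, the fibres (V_n)_ζ thus contain points tending to infinity in the direction ω = t*/|t*|.

*Step 2: this direction is diagonal.* Using the symmetry (ζ,t) ↦ (−ζ,−t), assume Re ω ≥ 0. For |ζ| ≠ 1, the vector Re(ωu) is nonzero and rotates with ζ. It therefore lies in N_{v₂} for some ζ ∈ 𝒵. Since the levels lie in I, equality in (S3) gives Re(ω²) = 0. Thus ω = e^{±iπ/4}, and iω̄ = ±ω.

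*Step 3: sparsity is violated.* Choose ζ₀ ∈ 𝒵 ∩ 𝔻 with Re(ωλ(ζ₀)) < 0, such that every V_n satisfies its O(r) bound at ζ₀. Let Λ be a narrow closed sector around ω on which equality holds in (S3) at ζ₀. Points of Λ tending to infinity with S(ζ₀,t) ∈ I must have direction tending to ω.

Lemma S4 now gives, for each b > 0, a threshold R_b with the following property. If V is any component at a level in I, and t ∈ V_{ζ₀} ∩ Λ satisfies Re(ω̄t) ≥ R_b, then some t′ ∈ V_{ζ₀} ∩ Λ satisfies

$$
|t'-t-b\omega|<b/2.
$$

Indeed, a sequence of counterexamples would contradict that lemma. Each such step increases Re(ω̄t) by at least b/2, so it can be repeated.

Taking b = 1 shows that (V_n)_{ζ₀} ∩ Λ is unbounded for some fixed large n. For any b > 0, we can then start the iteration beyond R_b. It produces at least r/(2b) − O(1) distinct points of modulus at most r. As b is arbitrary, this contradicts the O(r) bound. Uniform local boundedness follows.

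*Step 4: growth.* Each sparse component V is now a finite branched cover of ℂ*. It is defined by a monic polynomial in t with holomorphic coefficients. Its degree is at most the number of zeros of S(1,·) − ε in a fixed disc, counted with multiplicity. This number is bounded for ε ∈ I.

For M ≥ 2, take a = 2c_IM. On V ∩ {ρ ≤ M}, Lemma S2(i) gives |a − t| ≥ a/3, and hence |t/(a − t)| ≤ 4. Over |ζ| = 1 this ratio is O(1/M). Apply the maximum principle on V to t/{ζ(a − t)} over 1 ≤ |ζ| ≤ M, and to ζt/(a − t) over M⁻¹ ≤ |ζ| ≤ 1. We obtain

$$
|t/(a-t)|\le C\rho/M\qquad(\rho\le M),
$$

with C ≥ 1 independent of M. For a given point, take M = 2Cρ. Then |t| ≤ a = O(ρ). Cauchy's estimates show that the coefficients are Laurent polynomials of the stated degrees. ∎

These conclusions are unchanged when the translation in Section S3 is undone.

### S5. Proofs of the Theorems

**Proof of Theorem 1.** Suppose that τ is exceptional. By Lemmas S1 and S5, V^τ is algebraic and |t| = O(ρ) on it. Each branch at ζ = ∞ has a Puiseux expansion

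$$
t=u\cdot c+s(\zeta),\qquad c\in\mathbb R^2,\quad s(\zeta)=o(|\zeta|).
$$

We show that c is the centre of the smallest disc containing 𝒞, and that s(ζ) → 0.

Translate so that c = 0 for the branch under consideration. Let v be a point of 𝒞 farthest from the origin. Then v is a nonzero vertex. Also v ∈ N_v, because v·w < |v|² for every other vertex w. Take

$$
\zeta=ire^{i\alpha}v/|v|,\qquad r\to\infty,
$$

with α fixed and small, and put y_w = s(ζ) − u·w. Uniformly on 𝒞,

$$
-\tfrac12\operatorname{Re}(y_w^2)=\frac{r^2}{8|v|^2}\operatorname{Re}(e^{2i\alpha}v^2\bar w^2)+o(r^2).\tag{S5}
$$

At α = 0, the leading term is maximized only at v and, if it belongs to 𝒞, at −v.

Consider the contribution to S from a small fixed disc around v. On this disc arg y_w is close to −π/2, so the Mills expansion applies. With z = y_v u,

$$
\varphi(y_w)=\varphi(y_v)\exp\left[z\cdot(w-v)-\tfrac12\{u\cdot(w-v)\}^2\right].
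$$

The vector z/r² converges, and the real part of its limit is e^{2iα}v/4, which lies in N_v. If the disc is small enough, the exponential thus has modulus at most exp(−κr²|w − v|) for some κ > 0. The radius can be chosen uniformly for small α.

By (3.1), the region |w − v| > r^{−3/2} is negligible, both in this integral and in L_v(z). In the remaining region, the quadratic term tends to zero and y_w/y_v → 1. Using (3.1) again, the contribution of the disc is

$$
\frac{\varphi(y_v)}{y_v}L_v(y_vu)\{1+o(1)\}.\tag{S6}
$$

Its modulus is exp{r²|v|²cos(2α)/8 + o(r²)}. If −v ∈ 𝒞, it is also a vertex, and the same formula holds there.

Reflection in (S2) gives |Φ̄(y)| ≤ 1 + e^{−Re(y²)/2} for all y. For sufficiently small α, (S5) therefore shows that the rest of 𝒞 contributes less than (S6) by a factor exponentially small in r².

But S is constant on the branch. Hence −v belongs to 𝒞, and the ratio of the two contributions tends to −1. The disc with diameter [−v,v] contains 𝒞, so it is the smallest such disc. This identifies c.

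The factors |L_{±v}| lie between a negative power of r and one. Taking logarithms of the moduli in the ratio gives

$$
\operatorname{Re}\{s(\zeta)\,u\cdot v\}=O(\log r)
$$

for every sufficiently small α. A Puiseux series with positive leading exponent cannot satisfy this on an interval of rays. Thus s(ζ)u·v is bounded, and s(ζ) → 0.

We have shown that t − u·c tends to zero along every branch at infinity, with the same c. The map (ζ,t) ↦ (1/ζ̄, t̄) preserves the level set and fixes the real curve, so it preserves V^τ. The same limit therefore holds at ζ = 0. By the maximum principle, t = u·c on V^τ.

Thus h_{μ,τ} is linear. By (S1), h_{μ,τ} = h_{μ,1−τ}, and strict monotonicity in the level gives τ = 1/2. Conversely, if h_{μ,1/2}(u) = u·c, the point mass at c has the same directional medians and differs from μ. ∎

**Proof of Theorem 2.** Use the normalization of Section S3, and fix ζ₀ ∈ 𝔻 on the unit circle with λ(ζ₀) < 0. We first claim that (V^τ)_{ζ₀} is infinite for all τ sufficiently close to one.

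For large R₀, Lemma S2(ii) gives

$$
\log|S(\zeta_0,t)|=-\tfrac12\operatorname{Re}(t^2)+O(\log|t|)\quad\text{on }\Lambda=\{|\arg t|\le\pi/3,\ |t|\ge R_0\}.\tag{S7}
$$

Suppose that the fibres are finite along τ_n → 1. For large n they meet Λ, since they contain the real quantile. Let t_n be a point of the fibre in Λ with largest imaginary part.

Since S(ζ₀,t_n) → 0, (S7) implies that |t_n| → ∞. It also implies that, along a subsequence, t_n/|t_n| → ω with |arg ω| ≤ π/4. Lemma S4 supplies a point t_n + iω̄ + o(1) in the same fibre. This point lies in Λ and has larger imaginary part, a contradiction. The claim follows.

By Lemmas S1 and S5, exceptional levels have finite fibres. The claim and (S1) therefore confine them to a compact subset of (0,1). Lemma S5 then provides a single d such that, at every exceptional level, the functions

$$
\theta\mapsto e^{ik\theta}\,h_{\mu,\tau}(\cos\theta,\sin\theta)^j,\qquad |k|\le d,\quad0\le j\le d,
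$$

are linearly dependent. Their Gram determinant in L²(0,2π) is real-analytic in τ ∈ (0,1).

If there were infinitely many exceptional levels, this determinant would vanish identically. Every V^τ would then lie in the zero set of a nonzero polynomial in (ζ,t). After removing factors ζ − ζ₀ from that polynomial, we see that (V^τ)_{ζ₀} would be finite for every τ. This contradicts the claim. ∎

### S6. Proofs of the Propositions and Corollaries

**Proof of Proposition 1.** (i) Choose a nonzero g ∈ L^∞(μ), with |g| ≤ 1, orthogonal to the constants and to the M functions

$$
w\mapsto P\{u_l^T(w+\xi)\le h_{\mu,\tau}(u_l)\}.
$$

Let P(X_j = ±1|W) = {1 ± g(W)}/2. The conditional signal laws (1 ± g)μ differ, and both have the required quantiles.

(ii) Apply the same construction with one direction and with g a function of |w|. Symmetry gives equality in every direction.

(iii) By (S1) and symmetry, consider τ > 1/2. A small ball at the centre of the cube lies strictly below every τth quantile hyperplane. Rearranging the density inside that ball changes none of these quantiles. ∎

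**Proof of Proposition 2.** All limits below are uniform on compact sets of admissible z.

(i) Dominated convergence gives L_v(rz) → μ({v}) > 0.

(ii) The hull is a box, and L_v factorizes. For scalar z with Re z > 0, integration by parts and dominated convergence give

$$
Ee^{-rz|W_k-e|}\sim c\,(rz)^{-a}\int_0^\infty s^ae^{-s}\,ds.
$$

Multiplying these relations proves (3.1).

(iii) The value m(x) is a convex combination of the values at the cube's vertices, with product weights. Thus 𝒞 is a polytope. After reflecting coordinates, write a given vertex as v = m(0). Distinctness of the vertex values gives Re z·{m(x) − v} ≤ −c max_j x_j. Let p_X be the covariate density and e_j the coordinate vectors. Rescaling x by r and using dominated convergence yields

$$
r^qL_v(rz)\to p_X(0)\prod_{j=1}^q\big[z\cdot\{v-m(e_j)\}\big]^{-1}\ne0.
$$

This proves (3.1). ∎

**Proof of Corollary 1.** (i) Dependence implies that μ_{X_j} ≠ μ with positive probability. For each such conditional law, its τth quantile differs from that of μ in almost every direction. Fubini's theorem and strict monotonicity of F_{u^Tf} give MSD_τ(u^Tf|X_j) > 0 for almost every u. Apply this to the first row of D.

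(ii) On the d₁-compact set of laws supported in 𝒞, the function

$$
\Psi(\mu')=\int\{F_{u^Tf}(h_{\mu',\tau}(u))-\tau\}^2\,du
$$

is continuous and vanishes only at μ. It is therefore bounded below by a positive constant on {d₁(μ′,μ) ≥ δ/2}. The law μ_{X_j} belongs to this set with probability at least δ/(2 diam 𝒞). The integrated index equals EΨ(μ_{X_j}), which proves the claim. ∎

**Proof of Corollary 2.** Conditional independence makes j inactive for every D. Otherwise, obtain X′ from X by redrawing X_j independently given X_{−j}. With positive probability, the conditional laws of W at X and X′ differ. By Theorem 1, their quantiles then differ in almost every direction. Fubini's theorem shows that, for almost every u, Q_τ(u^Tf|X) is not a function of X_{−j}. Apply this to the first row of D for each j. ∎

**Proof of Corollary 3.** Let h and h′ be the directional (1 − α)th quantile functions of μ and of a competitor with the same region R_α. By compactness of the sphere, each boundary point w satisfies u·w = h(u) for some unit u. This u is an outer normal at w. It also minimizes h(x) − x·w, so w = ∇h(u). The same holds for h′.

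Almost every boundary point of a convex body has a unique outer unit normal, and at such a normal h = h′. The Lipschitz map ∇h therefore sends {u : |u| = 1, h(u) = h′(u)} onto a set of positive (K − 1)-dimensional measure. Hence this set of directions has positive measure, and Theorem 1 applies. ∎
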